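\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{kor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{ex}[defi]{Example}

\begin{document}

\title{Common solutions of the Riccati equations of a multivariate stationary process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
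A square integrable multivariate stationary process solves an AR$(1)$ or Langevin equation whose parameter matrix satisfies one algebraic Riccati equation for each time lag. Existing estimators use a single lag at which two of the coefficients are assumed to be positive definite. We ask what all the lags together determine without this assumption. We give a spectral criterion for uniqueness, and we show that uniqueness holds for every nondegenerate vector moving average of order at most two. Order three is universal: up to isomorphism, the sets of admissible solutions are exactly the nonempty sets defined by polynomial equations and strict inequalities. When the solution is unique, we construct an estimator whose rate is that of the autocovariance estimators raised to a power $1/\kappa$. The possible values of $\kappa$ are $1$, $2$ and all rational numbers from $3$ upwards. Each of them occurs for a Gaussian moving average at which no estimator is faster in the local minimax sense. The uniqueness criterion and the universality theorem hold also in continuous time.
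\end{abstract}

\section{Introduction}

Stationary processes are the standard models for time series in equilibrium, and one first order equation is enough to describe all of them. In discrete time this was shown by Voutilainen, Viitasaari and Ilmonen \cite{VVI17} for univariate processes and by Voutilainen \cite{V} for multivariate ones. Fix a positive definite matrix $H$ and put $\Theta=I-e^{-H}$. Then every stationary $X$ satisfies
\begin{equation}\label{ar}
X_t-X_{t-1}=-\Theta X_{t-1}+G_t-G_{t-1},\qquad t\in\mathbb{Z},
\end{equation}
for a unique noise $G$ with stationary increments and $G_0=0$, and $X$ can be recovered from $\Theta$ and $G$. In continuous time the same role is played by the Langevin equation $dX_t=-HX_t\,dt+dG_t$, see \cite{Vii} and \cite{VVITT}.

Since every $H$ is possible, the parameter has a meaning only when something is known about the noise. In \cite{V} and \cite{VVITT} the known quantity is $v(t)=\cov(G_t)$. For every lag $t$, the parameter then solves a continuous time algebraic Riccati equation (CARE)
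\begin{equation}\label{care}
B_t^\top A+AB_t-AC_tA+D_t=0,
\end{equation}
whose coefficients are computed from $v(t)$ and the autocovariances of $X$. Both papers select one lag at which $C_t$ and $D_t$ are positive definite. The positive definite solution is then unique, and the resulting estimator converges at the rate of the autocovariance estimators. Sufficient conditions for the existence of such a lag are given in \cite[Subsection 2.1]{VVITT}.

A lag of this kind need not exist, and we ask what the whole family \eqref{care} determines in general. In one dimension the equations are scalar quadratics, and the degenerate covariance functions for which both roots survive at every lag are described in \cite{VVI19} and \cite{V}. In higher dimensions the solutions of a single CARE with $C_t>0$ correspond to invariant subspaces of one matrix, see \cite{Wil}, \cite{Cop}, \cite{Sha} and \cite{LR}. We know of no earlier study of the common solutions of \eqref{care} in higher dimensions. The new feature there is that $v$ records only the symmetric part of the autocovariance of the noise increments. It does not distinguish a noise from its time reversal.

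We prove that the common solution is unique unless a linear combination of the components of $X$ has a spectrum that vanishes at both of the frequencies $0$ and $\pi$. It is also unique for all nondegenerate moving averages of order two. Our main result is that for moving averages of order three the solution set can be anything that its definition allows. For example, it can be any closed manifold, and deciding whether it is a single point is NP-hard. Even when it is a single point, the rate of the autocovariance estimators need not be inherited. For Gaussian moving averages the best rate can be $T^{-1/2}$, $T^{-1/4}$, or $T^{-\alpha}$ for any rational $\alpha\in(0,1/6]$.

Universality theorems of this type go back to Mn\"ev \cite{Mn}. The closest one to ours is Reineke's theorem \cite{Rei} that every projective variety is a quiver Grassmannian. From that setting we borrow the idea of encoding a variety by subspaces through a Veronese embedding. The additional work here is to use only two symmetric matrix equations, to realize them by a stationary process, and to let positive definiteness of the parameter remove the unwanted solutions. Slow rates caused by singular estimating equations are known in other models, see \cite{RCBR}, \cite{DH}, \cite{HN} and \cite{YW}. Our passage from an algebraic error bound to a rate uses the usual minimum distance and two-point arguments.

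Subsection \ref{sec:disc} states the results in discrete time, and Subsection \ref{sec:cont} gives their counterparts in continuous time. All proofs are collected in Section \ref{sec:proofs}.

\section{Main results}

Throughout, $X$ is a centred, square integrable, stationary process with values in $\R^n$. Its autocovariance function and spectral measure are related by
\[
\gamma(t)=\e X_tX_0^\top=\int e^{it\lambda}F(d\lambda).
\]
We denote the real symmetric $n\times n$ matrices by $\mathrm{Sym}_n$, and $A>0$ means that $A$ is positive definite. The Euclidean norm and the operator norm are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Real and imaginary parts of matrices are taken entrywise, and a scalar added to a matrix stands for a multiple of $I$. The letter $c$ denotes positive constants that may change from line to line.

We use one fact from real algebraic geometry (see \cite{BR} and \cite{BCR}). If a polynomial map $p$ between Euclidean spaces has an isolated zero at $x^0$, then
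\[
\min_{\|x-x^0\|=r}\|p(x)\|\sim c\,r^\kappa,\qquad r\downarrow0,
\]
for a rational number $\kappa\ge1$, called the {\L}ojasiewicz exponent of $p$ at $x^0$. It is the smallest number such that $\|x-x^0\|^\kappa\le c\|p(x)\|$ near $x^0$ for some $c$.

\subsection{Discrete time}\label{sec:disc}

We call $X$ an MA$(k)$ process if $\gamma(t)=0$ for $|t|>k$. The matrices $I-e^{-H}$ with $H>0$ form the set of \emph{admissible} parameters
\[
\cA=\{A\in\mathrm{Sym}_n:0<A<I\}.
\]
For $A\in\mathrm{Sym}_n$ and $t\in\mathbb{N}$ we write
\[
G^A_t=X_t-X_0+A\sum_{k=0}^{t-1}X_k,\qquad v_A(t)=\cov(G_t^A).
\]
If $A$ is admissible, then $G^A$ is the noise that \eqref{ar} attaches to the parameter $A$. We fix the true parameter $\Theta\in\cA$ and put $v=v_\Theta$. The coefficients introduced in \cite{V} are
\begin{gather*}
B_t=\sum_{k=1}^t\big(\gamma(k-1)-\gamma(k)^\top\big),\qquad C_t=\sum_{k,j=1}^t\gamma(k-j),\\
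D_t=v(t)-2\gamma(0)+\gamma(t)+\gamma(t)^\top .
\end{gather*}
Expanding the covariance of $G^A_t$ gives
\begin{equation}\label{residual}
R_t(A):=B_t^\top A+AB_t-AC_tA+D_t=v(t)-v_A(t).
\end{equation}

\begin{defi}\label{def:S}
The identified set is
\[
\cS=\{A\in\cA:R_t(A)=0\text{ for every }t\}.
\]
\end{defi}

By \eqref{residual}, every element of $\cS$ generates the same process $X$ from a noise with the same function $v$. Hence no method based on $v$ and observations of $X$ can tell the elements of $\cS$ apart.

The maps $R_t$ belong to a finite dimensional space of quadratic maps. We may therefore fix a finite set $\cL$ of lags such that every $R_t$ is a linear combination of the maps $R_s$, $s\in\cL$. The set $\{1,\dots,t\}$ has this property for all large $t$. For an MA$(k)$ process $t=k+2$ suffices, because $v_A(t)$ is affine in $t$ for $t\ge k+1$.

\begin{defi}\label{def:kappa}
We set
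\[
\rho(A)=\Big(\sum_{t\in\cL}\|R_t(A)\|_F^2\Big)^{1/2}.
\]
If $\cS=\{\Theta\}$, the order of identification $\kappa$ is the {\L}ojasiewicz exponent of $(R_t)_{t\in\cL}$ at $\Theta$.
\end{defi}

Different choices of $\cL$ give comparable functions $\rho$, so $\kappa$ does not depend on the choice. The following example shows how uniqueness can fail.

\begin{ex}\label{ex:reversal}
Let $Y$ be any centred, square integrable, univariate stationary process. For $|\delta|<3/8$ put
\[
X_t=\begin{bmatrix}Y_{t+1}-Y_{t-1}\\[2pt] -2Y_{t+1}+\frac{11}{2}Y_t-6Y_{t-1}+4Y_{t-2}\end{bmatrix},
\qquad
A_\delta=\begin{bmatrix}\frac12+\delta&\frac14\\[2pt] \frac14&\frac12\end{bmatrix}\in\cA .
\]
The noise increments $X_{t+1}-X_t+A_\delta X_t$ are obtained from $Y$ by the filter with transfer function
\[
\begin{bmatrix}2\cos2\lambda-2\cos\lambda+\frac38+2i\delta\sin\lambda\\[2pt] -4\cos2\lambda+\frac{27}{2}\cos\lambda-\frac{35}{4}\end{bmatrix}.
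\]
Changing the sign of $\delta$ reverses this filter in time. The autocovariances of the increments are thereby transposed, and hence $v_{A_\delta}=v_{A_{-\delta}}$.
\end{ex}

In the example the two parameters differ only in the direction of the component $Y_{t+1}-Y_{t-1}$. Our first theorem shows that a component of this kind is always needed.

\begin{defi}\label{def:U}
We denote by $\cU$ the linear space of all $u\in\R^n$ such that, for some constant $c$,
\[
u^\top F(d\lambda)u\le c\,\sin^2\lambda\;\tr F(d\lambda).
\]
\end{defi}

\begin{theorem}\label{thm:unique}
The range of $A-\Theta$ is contained in $\cU$ for every $A\in\cS$. Moreover, $\cS=\{\Theta\}$ and $\kappa=1$ in each of the following cases:
\begin{itemize}
\item[(1)] $\cU=\{0\}$;
\item[(2)] $X$ is an MA$(2)$ process with $\gamma(0)>0$.
\end{itemize}
\end{theorem}

\begin{rem}
If $u\in\cU$, then $u^\top C_tu$ is bounded in $t$, and hence so is $w^\top v(t)w$ for $w=\Theta^{-1}u$. Thus $\cU=\{0\}$ if the variance of the noise is unbounded in every direction. We also have $\cU=\{0\}$ if $X$ has a spectral density that is continuous and nonsingular at $0$ or at $\pi$. This covers processes with no usable single lag. For instance, let $X_t=\xi_t-\xi_{t-1}$, where $\xi$ is univariate white noise of unit variance. Then $C_t=2$ and $B_t\ge2$, so $D_t=2\Theta(\Theta-B_t)<0$ for every $t$.
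\end{rem}

Next we determine all the sets that occur as $\cS$.

\begin{defi}
A set $Z\subset\R^d$ is basic if
\begin{equation}\label{basic}
Z=\{x:p(x)=0\text{ and }q_j(x)>0\text{ for all }j\}
\end{equation}
for a polynomial map $p$ and finitely many polynomials $q_j$, possibly none. A map $\iota:\R^d\to\mathrm{Sym}_n$ is a regular embedding if it is rational without poles in $\R^d$ and has a rational left inverse without poles in $\iota(\R^d)$.
\end{defi}

\begin{theorem}\label{thm:universal}
Every identified set is a nonempty basic set. Conversely, let $Z\subset\R^d$ be a nonempty basic set. Then there exist a dimension $n$, an $n$-dimensional Gaussian MA$(3)$ process $X$ and a regular embedding $\iota:\R^d\to\mathrm{Sym}_n$ such that $\iota(Z)\subset\cA$ and
\[
\cS=\iota(Z)\qquad\text{for every }\Theta\in\iota(Z).
\]
The spectral density of $X$ is nonsingular except at the frequencies $0$ and $\pi$.
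\end{theorem}

By Theorem \ref{thm:unique}, the order three cannot be lowered, and neither of the two exceptional frequencies can be removed.

\begin{kor}\label{kor:hard}
Every closed smooth manifold is diffeomorphic to the identified set of a Gaussian MA$(3)$ process. Moreover, given the rational autocovariances $\gamma(0),\dots,\gamma(3)$ of an MA$(3)$ process and a rational $\Theta\in\cA$, it is NP-hard to decide whether $\cS\ne\{\Theta\}$.
\end{kor}

\begin{rem}
The ambiguity in Theorem \ref{thm:universal} comes entirely from the antisymmetric part of the autocovariance of the noise increments. Indeed, for $A\in\cA$ the process $X$ and the increments of $G^A$ have the same innovations. These have a nonsingular covariance, and the first Wold coefficients of the two processes differ by $I-A$. Hence $\gamma$ and the full autocovariance of the increments would determine $A$.
\end{rem}

We turn to estimation. Let $v$ be known, and let $\hat\gamma_T$ be an autocovariance estimator with $\hat\gamma_T(-s)=\hat\gamma_T(s)^\top$. Replacing $\gamma$ by $\hat\gamma_T$ in the coefficients turns $R_t$ and $\rho$ into $\hat R_t$ and $\hat\rho$. We write
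\[
M_T=\sup_{0\le s\le\max\cL}\|\hat\gamma_T(s)-\gamma(s)\|.
\]

\begin{defi}\label{def:est}
Let $\mathcal{K}\subset\cA$ be a compact set that contains $\Theta$ in its interior. The estimator $\hat\Theta_T$ is a measurable minimizer of $\hat\rho$ over $\mathcal{K}$.
\end{defi}

The next theorem replaces the assumption $C_t,D_t>0$ of \cite{V} by the necessary condition that the parameter is identified.

\begin{theorem}\label{thm:est}
Assume that $\cS=\{\Theta\}$. Then there is a deterministic constant $c$ such that
\begin{equation}\label{upper}
\|\hat\Theta_T-\Theta\|\le c\,M_T^{1/\kappa}.
\end{equation}
Assume in addition that $\kappa=1$, that $l(T)\to\infty$, and that the matrices $l(T)(\hat\gamma_T(s)-\gamma(s))$, $0\le s\le\max\cL$, converge jointly in law. Then $l(T)(\hat\Theta_T-\Theta)$ converges in law to a linear function of their limit.
\end{theorem}

Our last result in discrete time lists the possible orders. It also shows that the loss in \eqref{upper} cannot in general be avoided by choosing another estimator.

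\begin{theorem}\label{thm:rates}
The order of identification is always $1$, $2$ or a rational number not less than $3$. Conversely, for every such number $\kappa$ there exist a Gaussian MA$(3)$ process $X$ and $\Theta\in\cA$ with $\cS=\{\Theta\}$ and order $\kappa$, for which the following holds.

For all large $T$ there are a stationary Gaussian process $X^{[T]}$ and a parameter $\Theta_T\in\cA$ whose noise has the same function $v$ as the noise of $X$ and $\Theta$. Let $\p$ and $\p_T$ be the laws of $T$ consecutive observations of $X$ and of $X^{[T]}$. Then:
\begin{itemize}
\item[(1)] There is $c_0>0$ such that, for all large $T$, every estimator $\tilde\Theta$ satisfies
\[
\p\big(\|\tilde\Theta-\Theta\|\ge c_0T^{-\frac1{2\kappa}}\big)+\p_T\big(\|\tilde\Theta-\Theta_T\|\ge c_0T^{-\frac1{2\kappa}}\big)\ge\frac12 .
\]
\item[(2)] If $\hat\gamma_T$ is the sample autocovariance, the error of $\hat\Theta_T$ is $O(T^{-\frac1{2\kappa}})$ in probability under both $\p$ and $\p_T$.
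\end{itemize}
\end{theorem}

\subsection{Continuous time}\label{sec:cont}

Let $X$ be indexed by $\R$, with continuous paths and continuous $\gamma$. The admissible set is now $\cA=\{A\in\mathrm{Sym}_n:A>0\}$, and
\[
G_t^A=X_t-X_0+A\int_0^tX_s\,ds .
\]
We continue to write $\Theta$ for the true parameter, which is now $H$ itself. The coefficients of \cite{VVITT} are
\[
B_t=\int_0^t\big(\gamma(s)-\gamma(s)^\top\big)ds,\qquad C_t=\int_0^t\!\!\int_0^t\gamma(s-u)\,du\,ds,
\]
with $D_t$ as before. Identity \eqref{residual} holds for all $t\ge0$, and Definitions \ref{def:S}, \ref{def:kappa} and \ref{def:est} apply as they stand. In Definition \ref{def:U} we replace $\sin^2\lambda$ by $\lambda^2$.

In one dimension $B_t=0$, so the positive solution is unique unless $X=0$. In two dimensions uniqueness fails even for Markov processes.

\begin{ex}
Let $Y$ be the stationary position of a damped harmonic oscillator driven by Gaussian white noise, and let $Y'$ be its velocity. For $|\delta|<1$ put
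\[
X_t=\begin{bmatrix}Y'_t\\ Y_t-2Y'_t\end{bmatrix},\qquad A_\delta=\begin{bmatrix}2+\delta&1\\1&1\end{bmatrix}.
\]
The transfer function from $Y$ to the generalized derivative of $G^{A_\delta}$ is
\[
(A_\delta+i\lambda)\begin{bmatrix}i\lambda\\1-2i\lambda\end{bmatrix}=\begin{bmatrix}1-\lambda^2+i\delta\lambda\\1+2\lambda^2\end{bmatrix}.
\]
As in Example \ref{ex:reversal}, it follows that $v_{A_\delta}=v_{A_{-\delta}}$.
\end{ex}

\begin{theorem}\label{thm:cont}
The following statements hold in continuous time.
\begin{itemize}
\item[(1)] The range of $A-\Theta$ is contained in $\cU$ for every $A\in\cS$. If $\cU=\{0\}$, then $\cS=\{\Theta\}$ and $\kappa=1$.
\item[(2)] Theorem \ref{thm:universal} holds with the MA$(3)$ process replaced by a Gaussian process whose spectral density is rational and nonsingular for $\lambda\ne0$.
\item[(3)] If $\cS=\{\Theta\}$, then \eqref{upper} holds. The possible values of $\kappa$ are exactly $1$, $2$ and the rational numbers not less than $3$.
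\end{itemize}
\end{theorem}

We prove the lower bound of Theorem \ref{thm:rates} only in discrete time.

\section{Proofs}\label{sec:proofs}

We write $F(d\lambda)=f(\lambda)\mu(d\lambda)$, where $\mu$ is Lebesgue measure if $X$ has a spectral density and $\mu=\tr F$ otherwise. Then $\mu$ is symmetric, $f\ge0$ and $f(-\lambda)=\overline{f(\lambda)}$.

\subsection{Discrete time}

Put
\begin{equation}\label{symbols}
\zeta=e^{i\lambda}-1,\qquad \sigma=\im\zeta=\sin\lambda,\qquad \varphi=\frac1{2\pi},
\end{equation}
and define
\[
g_A=(A+\zeta)f(A+\bar\zeta),\qquad \chi_t=\frac{|e^{it\lambda}-1|^2}{|\zeta|^2},\qquad \chi_t(0)=t^2 .
\]
The measure $g_A\,d\mu$ is the spectral measure of the increments of $G^A$. Let $\mathcal{V}$ be the real linear span of the functions $\re(g_A-g_\Theta)$, $A\in\mathrm{Sym}_n$, where functions that agree $\mu$-almost everywhere are identified. Since $g_A$ is quadratic in $A$, this space is finite dimensional.

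\begin{lemma}\label{lem:spectral}
We have $R_t(A)=\int\chi_t\re(g_\Theta-g_A)\,d\mu$. The linear map
\[
h\mapsto\Big(\int\chi_th\,d\mu\Big)_{t\in\cL}
\]
is injective on $\mathcal{V}$.
\end{lemma}

\begin{proof}
The spectral representation gives $v_A(t)=\int\chi_tg_A\,d\mu$. Taking real parts and using \eqref{residual} proves the formula.

Let $h\in\mathcal{V}$ lie in the kernel. A linear relation among the maps $R_t$ is also a relation among the functionals $h\mapsto\int\chi_th\,d\mu$ on $\mathcal{V}$. Hence $\int\chi_th\,d\mu=0$ for every $t$. Now
\begin{equation}\label{second}
\chi_{t+s}-2\chi_t+\chi_{t-s}=2\cos(t\lambda)\chi_s,
\end{equation}
and $h$ is even. So the finite matrix-valued measure $\chi_sh\,d\mu$ has a vanishing Fourier transform. Since $\chi_1=1$, we get $h=0$.
\end{proof}

For $M,E\in\mathrm{Sym}_n$ we set
\[
\cD_M(E)=\re\big(g_{M+E/2}-g_{M-E/2}\big)=\re\big(Ef(M+\bar\zeta)+(M+\zeta)fE\big)\in\mathcal{V}.
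\]

\begin{lemma}\label{lem:directions}
Let $M\in\cA$ and $\cD_M(E)=0$. Then the range of $E$ is contained in $\cU$. If $X$ is an MA$(2)$ process with $\gamma(0)>0$, then $E=0$.
\end{lemma}

\begin{proof}
Since $M$ is definite, $\R^n$ has a basis of vectors $w$ that satisfy $Ew=\nu Mw$ with $\nu\in\R$. Take such a vector with $\nu\ne0$ and put $u=Mw$. Then, almost everywhere,
\[
0=w^\top\cD_M(E)w=2\nu\big(u^\top fu+\re(\bar\zeta\,u^\top fw)\big).
\]
The Cauchy--Schwarz inequality for the form $f$ gives
\[
u^\top fu\le|\zeta|^2\,w^\top fw\le\|w\|^2|\zeta|^2\tr f .
\]
These vectors $u$ span the range of $E$. Hence every $u$ in the range satisfies $u^\top fu\le c|\zeta|^2\tr f$ for some $c$.

We may also write $M+\zeta=(M-2)+(\zeta+2)$, and $M-2$ is negative definite. The same argument then gives $u^\top fu\le c|\zeta+2|^2\tr f$. The first claim follows from
\[
\min\big(|\zeta|^2,|\zeta+2|^2\big)=2-2|\cos\lambda|\le2\sin^2\lambda .
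\]

Now let $X$ be an MA$(2)$ process, so that $f$ is a trigonometric polynomial of degree at most two. Suppose that $E$ has an eigenvector $u$ with a nonzero eigenvalue. The equation $u^\top\cD_M(E)u=0$ becomes
\[
(1-\cos\lambda)\,u^\top fu=\re(u^\top Mfu).
\]
The right side has degree at most two. Hence the even trigonometric polynomial $u^\top fu$ has degree at most one. It vanishes at $0$ and $\pi$ because $u\in\cU$, so it vanishes identically. This contradicts $\gamma(0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $A\in\cS$ and $M=(A+\Theta)/2\in\cA$. By Lemma \ref{lem:spectral},
\[
\cD_M(A-\Theta)=\re(g_A-g_\Theta)=0 .
\]
Lemma \ref{lem:directions} gives the claim on the range, and it gives $A=\Theta$ in cases (1) and (2).

The derivative of $R_t$ at $\Theta$ in the direction $E$ is $-\int\chi_t\cD_\Theta(E)\,d\mu$. By the same two lemmas, the derivative of $(R_t)_{t\in\cL}$ at $\Theta$ is injective in both cases. Hence $\kappa=1$.
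\end{proof}

The proof of Theorem \ref{thm:universal} rests on two lemmas. The first one constructs a process whose Riccati equations contain prescribed equations in a corner. From now on $b=1/4$.

\begin{lemma}\label{lem:realize}
Let $\Sigma,K\in\mathrm{Sym}_m$ with $\Sigma>0$, and let $N_0$ and $N_1$ be real $m\times m$ matrices. Put $N=N_0+|\zeta|^2N_1$ and
\[
\beta=-b\Sigma-\frac{b+\bar\zeta}{b}\big(N-(K+\re\zeta)\Sigma\big),\qquad
\Gamma=\begin{bmatrix}i\sigma\Sigma\\ \beta\end{bmatrix},\qquad
A_0=\begin{bmatrix}K&bI\\ bI&bI\end{bmatrix}.
\]
Then
\[
f=\varphi\big(\Gamma\Sigma^{-1}\Gamma^*+\diag(0,I)\big)
\]
is the spectral density of a $2m$-dimensional Gaussian MA$(3)$ process. It is nonsingular when $\sigma\ne0$, and $f(0)=\diag(0,F_0)$ with a real matrix $F_0>0$. For every $P\in\mathrm{Sym}_m$,
\begin{equation}\label{corner}
\re\big(g_{A_0+\diag(P,0)}-g_{A_0}\big)=\varphi\,\sigma^2\diag\big(NP+PN^\top+P\Sigma P,\;0\big).
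\end{equation}
\end{lemma}

\begin{proof}
We have $\Gamma=\sum_{j=-2}^1\Gamma_je^{ij\lambda}$ with real matrices $\Gamma_j$. Hence $f$ is the spectral density of the MA$(3)$ process
\[
X_t=\sum_{j=-2}^1\Gamma_j\xi_{t+j}+\begin{bmatrix}0\\ \xi'_t\end{bmatrix},
\]
where $\xi$ and $\xi'$ are independent Gaussian white noises with covariances $\Sigma^{-1}$ and $I$. Furthermore,
\begin{equation}\label{factor}
f=\varphi\begin{bmatrix}i\sigma I&0\\0&I\end{bmatrix}
\begin{bmatrix}\Sigma&\beta^*\\ \beta&\beta\Sigma^{-1}\beta^*+I\end{bmatrix}
\begin{bmatrix}-i\sigma I&0\\0&I\end{bmatrix}.
\end{equation}
The middle factor is positive definite, because the Schur complement of $\Sigma$ in it is $I$. This proves the claims on nonsingularity and on $f(0)$.

The two blocks of $\Xi=(A_0+\zeta)\Gamma$ are
\begin{align*}
\Xi_1&=i\sigma(K+\zeta)\Sigma-b^2\Sigma-(b+\bar\zeta)\big(N-(K+\re\zeta)\Sigma\big),\\
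\Xi_2&=ib\sigma\Sigma-b(b+\zeta)\Sigma-b^{-1}|b+\zeta|^2\big(N-(K+\re\zeta)\Sigma\big).
\end{align*}
Thus $\im\Xi_1=\sigma N$ and $\im\Xi_2=0$. The first block column of $f$ is $-i\sigma\varphi\Gamma$. For $E=\diag(P,0)$ we therefore have
\[
\re\big((A_0+\zeta)fE\big)=\varphi\sigma^2\diag(NP,0),\qquad EfE=\varphi\sigma^2\diag(P\Sigma P,0).
\]
Now \eqref{corner} follows from
\[
g_{A_0+E}-g_{A_0}=(A_0+\zeta)fE+\big((A_0+\zeta)fE\big)^*+EfE.\qedhere
\]
\end{proof}

Formula \eqref{corner} leaves room for only two equations, namely the coefficients of $1$ and of $|\zeta|^2$. The second lemma packs any number of quadratic constraints into these two.

Let $Q_0=0$, and let $Q_1,\dots,Q_k\in\mathrm{Sym}_{m_0}$ have norms less than one. Put $m=(k+1)m_0$, and divide $m\times m$ matrices into blocks of size $m_0$ indexed by $0,\dots,k$. We define
\[
\Lambda=\diag\big(I,2I,\dots,(k+1)I\big),\qquad W=\diag(I+Q_0,\dots,I+Q_k).
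\]
Let $J$ be the antisymmetric matrix with blocks $J_{0j}=I$ and $J_{j0}=-I$ for $j\ge1$, all other blocks being zero. For $P\in\mathrm{Sym}_m$ we set
\[
\cE_0(P)=2P\Lambda WP-\Lambda P-P\Lambda,\qquad \cE_1(P)=JP-PJ .
\]
For a block diagonal matrix $I\otimes\Pi=\diag(\Pi,\dots,\Pi)$ we have
\begin{equation}\label{diagonal}
\cE_0(I\otimes\Pi)=\diag\big(2(j+1)(\Pi^2-\Pi+\Pi Q_j\Pi)\big)_{j=0}^k,\qquad \cE_1(I\otimes\Pi)=0 .
\end{equation}

\begin{lemma}\label{lem:two}
Let $P$ range over a bounded subset of $\mathrm{Sym}_m$. Put $\Pi=P_{00}$ and $\eta=\|\cE_0(P)\|+\|\cE_1(P)\|$. Then
\[
\|P-I\otimes\Pi\|+\|\Pi^2-\Pi\|+\sum_{j=1}^k\|\Pi Q_j\Pi\|\le c\,\eta .
\]
\end{lemma}

\begin{proof}
Put $U=2W^{1/2}PW^{1/2}-I$. Since $\Lambda$ commutes with $W^{1/2}$,
\[
\Psi:=U\Lambda U-\Lambda=2W^{1/2}\cE_0(P)W^{1/2}=O(\eta).
\]
If $w$ is a unit eigenvector of $U$ with eigenvalue $\nu$, then $w^\top\Psi w=(\nu^2-1)w^\top\Lambda w$. As $\Lambda\ge I$, we get $U^2-I=O(\eta)$. Consequently
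\[
U\Lambda-\Lambda U=\Psi U-U\Lambda(U^2-I)=O(\eta).
\]
The $(i,j)$ block of the left side is $(j-i)U_{ij}$. Hence $P_{ij}=O(\eta)$ for $i\ne j$.

For $j\ge1$, the $(0,j)$ block of $\cE_1(P)$ is $\sum_{i\ge1}P_{ij}-P_{00}$. Thus $P_{jj}=\Pi+O(\eta)$, and so $P=I\otimes\Pi+O(\eta)$. It follows that $\cE_0(I\otimes\Pi)=O(\eta)$. In \eqref{diagonal}, the block $j=0$ now bounds $\Pi^2-\Pi$, and the other blocks then bound $\Pi Q_j\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
The set $\cS$ contains $\Theta$. It is defined by the equations $R_t(A)=0$, $t\in\cL$, together with positivity of the leading principal minors of $A$ and $I-A$. Hence it is basic. For the converse, let $Z$ be given by \eqref{basic}.

\emph{Step 1: the equations.} Let $\bar d\ge1$ bound the degrees of the components $p_i$ of $p$ and of the polynomials $q_j$. Put
\[
\tau(x)=\Big(1,\ (x^\alpha)_{\alpha},\ \sum_\alpha x^{2\alpha}\Big)\in\R^{m_0},
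\]
where $\alpha$ runs over the multi-indices with $1\le|\alpha|\le\bar d$. We write the coordinates of $\R^{m_0}$ as $y=(y_0,(y_\alpha),y_*)$. For a polynomial $q$ of degree at most $\bar d$, let $\tilde q$ be the linear form in $y_0$ and $(y_\alpha)$ with $\tilde q(\tau(x))=q(x)$. Consider the quadratic forms
\begin{equation}\label{forms}
\psi(y)=\sum_\alpha y_\alpha^2-y_0y_*,\qquad
y_0y_{\alpha+e_i}-y_\alpha y_{e_i}\quad(|\alpha|<\bar d),\qquad
y_0\,\tilde p_i(y),
\end{equation}
where $e_1,\dots,e_d$ are the unit multi-indices. Their common zeros with $y_0=1$ are exactly the points $\tau(x)$ with $p(x)=0$. Let $Q_1,\dots,Q_k$ be the matrices of these forms, multiplied by positive constants so that their norms are less than one. By adding zero matrices and trivial inequalities $1>0$, we may assume that the inequalities defining $Z$ are $q_0>0,\dots,q_k>0$, with $q_0=1$.

\emph{Step 2: the inequalities.} The form
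\[
\psi(y)-y_0\tilde q_j(y)=\sum_\alpha y_\alpha^2-y_0\big(y_*+\tilde q_j(y)\big)
\]
is obtained from $\psi$ by an invertible change of coordinates. Hence it has one negative and $m_0-1$ positive eigenvalues. Let $L_j$ be a positive multiple of its matrix whose positive eigenvalues are at least $2$, and put $K_j=(L_j-I)^{-1}$. Then $\|K_j\|\le1$, and $K_j$ also has one negative and $m_0-1$ positive eigenvalues.

For a unit vector $y$, the matrix $K_j+yy^\top$ has at least $m_0-1$ positive eigenvalues. Its determinant is
\[
(1+y^\top K_j^{-1}y)\det K_j=(y^\top L_jy)\det K_j,
\]
and $\det K_j<0$. Therefore, if $\|y\|=1$ and $\psi(y)=0$, then
\begin{equation}\label{ineq}
K_j+yy^\top>0\quad\Longleftrightarrow\quad y_0\,\tilde q_j(y)>0 .
\end{equation}

\emph{Step 3: the process and the embedding.} Put $\varepsilon=1/8$, and let $X$ be the process of Lemma \ref{lem:realize} with
\[
\Sigma=2\Lambda W,\qquad N_0=-\varepsilon\Lambda,\qquad N_1=\varepsilon J,\qquad K=bI+\varepsilon\diag(K_0,\dots,K_k).
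\]
Write $A(P)=A_0+\varepsilon\diag(P,0)$. Then \eqref{corner} reads
\begin{equation}\label{key}
\re\big(g_{A(P)}-g_{A_0}\big)=\varepsilon^2\varphi\,\sigma^2\diag\big(\cE_0(P)+|\zeta|^2\cE_1(P),\;0\big).
\end{equation}
Let $\Pi$ be an orthogonal projection. Then $\|A(I\otimes\Pi)\|\le2b+2\varepsilon<1$. The Schur complement of the lower right block of $A(I\otimes\Pi)$ is $\varepsilon\diag(K_j+\Pi)_{j=0}^k$. Hence
\begin{equation}\label{admissible}
A(I\otimes\Pi)\in\cA\quad\Longleftrightarrow\quad K_j+\Pi>0\text{ for every }j .
\end{equation}
We define
\[
\Pi(x)=\frac{\tau(x)\tau(x)^\top}{\|\tau(x)\|^2},\qquad \iota(x)=A\big(I\otimes\Pi(x)\big).
\]
The matrix $\Pi(x)$ is an affine function of $\iota(x)$, and $x_i$ is the ratio of its $(e_i,0)$ entry to its positive $(0,0)$ entry. So $\iota$ is a regular embedding. By \eqref{ineq} and \eqref{admissible}, $\iota(x)\in\cA$ if and only if $q_j(x)>0$ for every $j$.

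Each number $\tau(x)^\top Q_j\tau(x)$ is either zero or a fixed multiple of a component of $p(x)$. Thus \eqref{diagonal} and \eqref{key} give
\begin{equation}\label{Omega}
\re\big(g_{\iota(x)}-g_{A_0}\big)=\varphi\,\sigma^2\,\Omega(x),\qquad \|\Omega(x)\|\le c\|p(x)\|,
\end{equation}
with a real symmetric matrix $\Omega(x)$ that does not depend on $\lambda$. Now fix $\Theta\in\iota(Z)$. By \eqref{Omega} we have $\re g_\Theta=\re g_{A_0}$, and Lemma \ref{lem:spectral} gives $\iota(Z)\subset\cS$.

\emph{Step 4: an error bound.} Let $A$ range over a bounded subset of $\cA$, and write $\rho=\rho(A)$. The space $\mathcal{V}$ is finite dimensional and consists of continuous functions. By Lemma \ref{lem:spectral}, for every fixed $\lambda$,
\begin{equation}\label{pointwise}
\re(g_A-g_{A_0})(\lambda)=O(\rho).
\end{equation}
Split $A$ into $m\times m$ blocks. Since $g_A(0)=A\diag(0,F_0)A$, the case $\lambda=0$ gives
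\[
A_{22}F_0A_{22}-b^2F_0=O(\rho),\qquad A_{12}F_0A_{22}-b^2F_0=O(\rho).
\]
Testing the first relation on the eigenvectors of $A_{22}$ shows that its eigenvalues satisfy $\nu^2-b^2=O(\rho)$. They are positive, so $A_{22}=bI+O(\rho)$. The second relation then gives $A_{12}=bI+O(\rho)$. Thus $A=A(P)+O(\rho)$ with $P=(A_{11}-K)/\varepsilon$, and \eqref{pointwise} holds also for $A(P)$.

At $\lambda=1$ and $\lambda=2$ we have $\sigma\ne0$, and $|\zeta|$ takes two different values. Hence \eqref{key} yields $\cE_0(P)=O(\rho)$ and $\cE_1(P)=O(\rho)$. By Lemma \ref{lem:two}, with $\Pi=P_{00}$,
\begin{equation}\label{errorbound}
\|A-A(I\otimes\Pi)\|+\|\Pi^2-\Pi\|+\sum_{j=1}^k\|\Pi Q_j\Pi\|\le c\,\rho(A).
\end{equation}

\emph{Step 5: there are no other solutions.} Let $A\in\cS$. By \eqref{errorbound}, $A=A(I\otimes\Pi)$ for an orthogonal projection $\Pi$ on whose range all the forms \eqref{forms} vanish. Since $\psi$ is positive definite on a hyperplane, the rank of $\Pi$ is at most one. Rank zero is excluded by \eqref{admissible}, because $K_0$ has a negative eigenvalue.

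Thus $\Pi=yy^\top$ for a unit vector $y$. By \eqref{admissible} and \eqref{ineq}, we have $y_0\tilde q_j(y)>0$ for every $j$. In particular $y_0\ne0$, so $y=y_0\tau(x)$ for some $x$ with $p(x)=0$. The inequalities then say that $q_j(x)>0$ for every $j$. Hence $x\in Z$ and $A=\iota(x)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{kor:hard}]
By the Nash--Tognoli theorem \cite[Chapter 14]{BCR}, every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. Together with Theorem \ref{thm:universal}, this proves the first claim.

Given integers $a_1,\dots,a_d$, it is NP-complete to decide whether a nonempty subfamily has sum zero. This is a form of the subset sum problem \cite{GJ}. Apply the construction above to
\[
Z=\Big\{x\in\R^d: x_i^2=x_i\text{ for all }i,\ \sum_ia_ix_i=0\Big\},\qquad\Theta=\iota(0).
\]
A subfamily with sum zero exists if and only if $\cS\ne\{\Theta\}$. Here $\bar d=2$, so $m_0$ and $k$ are $O(d^2)$. Each matrix in Step 1 may be scaled by dividing it by one plus the sum of the absolute values of its entries. All $q_j$ equal $1$, and the multiple $10$ works in Step 2. The matrices $\Theta$ and $\gamma(0),\dots,\gamma(3)$ are then obtained by a fixed number of sums, products and inversions of rational matrices of polynomial size. Hence the reduction takes polynomial time.
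\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Write $R=(R_t)_{t\in\cL}$ and $\hat R=(\hat R_t)_{t\in\cL}$. The coefficients of the quadratic map $\hat R-R$ are linear in $\hat\gamma_T-\gamma$. Hence $|\hat\rho-\rho|\le cM_T$ on $\mathcal{K}$, and
\[
\rho(\hat\Theta_T)\le\hat\rho(\hat\Theta_T)+cM_T\le\hat\rho(\Theta)+cM_T\le2cM_T .
\]
The inequality $\|A-\Theta\|^\kappa\le c\rho(A)$ holds near $\Theta$. It extends to $\mathcal{K}$ by compactness, since $\rho$ has no other zero there. This proves \eqref{upper}.

If $\kappa=1$, the derivative $R'$ of $R$ at $\Theta$ is injective. When $M_T$ is small, \eqref{upper} shows that $\hat\Theta_T$ is an interior point of $\mathcal{K}$, and so $\hat R'(\hat\Theta_T)^*\hat R(\hat\Theta_T)=0$. Moreover,
\[
\hat R'(\hat\Theta_T)=R'+O(M_T),\qquad
\hat R(\hat\Theta_T)=\hat R(\Theta)+R'(\hat\Theta_T-\Theta)+O(M_T^2),
\]
and the latter expression is $O(M_T)$. It follows that
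\[
\hat\Theta_T-\Theta=-(R'^*R')^{-1}R'^*\hat R(\Theta)+O(M_T^2).
\]
Here $\hat R(\Theta)=\hat R(\Theta)-R(\Theta)$ is linear in $\hat\gamma_T-\gamma$, and $l(T)M_T^2\to0$ in probability. The claim follows from Slutsky's theorem.
\end{proof}

For Theorem \ref{thm:rates} we need to know that the construction preserves exponents.

\begin{lemma}\label{lem:transfer}
Let $p$ be a polynomial map whose only zero is the origin, with exponent $\kappa$. Apply the construction in the proof of Theorem \ref{thm:universal} to $Z=\{p=0\}$, and put $\Theta=\iota(0)$. Then the order of identification is $\kappa$.
\end{lemma}

\begin{proof}
Since $\iota$ is a regular embedding, $\|\iota(x)-\Theta\|$ is comparable to $\|x\|$ near the origin. By \eqref{Omega}, $\rho(\iota(x))\le c\|p(x)\|$. Hence the order is at least $\kappa$.

Conversely, let $A$ be close to $\Theta$ and write $\rho=\rho(A)$. The matrix $\Pi$ in \eqref{errorbound} is close to the rank one projection $\Pi(0)$, and its eigenvalues satisfy $\nu^2-\nu=O(\rho)$. Hence
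\[
\Pi=\frac{yy^\top}{\|y\|^2}+O(\rho),
\]
where $y$ is the leading eigenvector, normalized by $y_0=1$. This vector is close to $\tau(0)$. By \eqref{errorbound}, all the forms \eqref{forms} are $O(\rho)$ at $y$.

Put $x_i=y_{e_i}$. Induction on $|\alpha|$ gives $y_\alpha=x^\alpha+O(\rho)$, and the form $\psi$ then gives $y=\tau(x)+O(\rho)$. Consequently $p(x)=O(\rho)$ and $A=\iota(x)+O(\rho)$. As $x$ is close to the origin,
\[
\|A-\Theta\|\le c\big(\rho+\|x\|\big)\le c\big(\rho+\|p(x)\|^{1/\kappa}\big)\le c\rho^{1/\kappa}.\qedhere
\]
\end{proof}

The next lemma is an elementary fact about polynomial maps, for which we claim no novelty. Restrictions of this kind for holomorphic maps of two variables were found by P{\l}oski \cite{Pl}.

\begin{lemma}\label{lem:exponents}
The exponent of a real polynomial map at an isolated zero is $1$, $2$ or at least $3$. Each of the numbers $1$, $2$ and each rational number not less than $3$ is the exponent of a polynomial map whose only zero is the origin.
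\end{lemma}

\begin{proof}
Let the zero be the origin, and write $p=p^{(1)}+p^{(2)}+O(\|x\|^3)$ with $p^{(j)}$ homogeneous of degree $j$. If $p^{(1)}$ is injective, then $\kappa=1$. Otherwise, restricting $p$ to the kernel of $p^{(1)}$ shows that $\kappa\ge2$.

Suppose that $\kappa>2$, and choose $x_r$ with $\|x_r\|=r$ and $p(x_r)=o(r^2)$. Along a sequence $r\to0$, the vectors $x_r/r$ converge to a unit vector $u$. Then $p^{(1)}(u)=0$ and $p^{(1)}(x_r/r^2)\to-p^{(2)}(u)$. Hence $p^{(1)}(w)=-p^{(2)}(u)$ for some $w$. It follows that $p(ru+r^2w)=O(r^3)$, so $\kappa\ge3$.

The maps $x\mapsto x$ and $x\mapsto x^2$ have exponents $1$ and $2$. Let $\kappa=2+a/a'$ with integers $a\ge a'\ge1$. In the variables $x_0,\dots,x_a$, and with $x_{a+1}=0$, let $p$ have the components
\begin{gather*}
x_j^2-x_{j-1}x_{j+1}\quad(1\le j\le a),\qquad x_0x_{j+1}-x_1x_j\quad(1\le j<a),\\
x_0x_a,\qquad x_0x_{a'}-x_0^3 .
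\end{gather*}
On the curve $x_j=z^{a'+j}$, $0\le j\le a$, we have $\|x\|\sim z^{a'}$ and $\|p(x)\|\sim z^{2a'+a}$ as $z\downarrow0$. So the exponent cannot be less than $\kappa$.

The components of the first group are homogeneous, and they vanish simultaneously only on the $x_0$-axis. Hence $\|p(x)\|\ge c\|x\|^2$ on the cone $\max_{j\ge1}|x_j|\ge|x_0|$. Outside this cone, write $x_j=x_0z_j$ with $|z_j|<1$, and put $\delta=\|p(x)\|/x_0^2$. The remaining components give, in turn,
\[
z_j=z_1^j+O(\delta),\qquad z_1^a=O(\delta),\qquad x_0=z_1^{a'}+O(\delta)=O(\delta^{a'/a}+\delta).
\]
Thus the origin is the only zero of $p$, and $\|x\|^\kappa\le c\|p(x)\|$ for $\|x\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
The first claim follows from Lemma \ref{lem:exponents}. Given $\kappa$, take $p$ from that lemma, and take $X$ and $\Theta$ from Lemma \ref{lem:transfer}. Since all $q_j$ equal $1$, every matrix $\iota(x)$ is admissible.

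Let $\theta\in(0,1)$ be a constant to be fixed below. The constants $c$ in this proof do not depend on $\theta$ or $T$. For large $T$, choose $x_T$ with
\[
\|x_T\|=\theta\,T^{-\frac1{2\kappa}},\qquad \|p(x_T)\|\le c\,\theta^\kappa T^{-1/2}.
\]
With $\Omega$ as in \eqref{Omega}, put $\Theta_T=\iota(x_T)$ and
\[
f_T=f-\varphi\,\sigma^2(\Theta_T+\zeta)^{-1}\Omega(x_T)(\Theta_T+\bar\zeta)^{-1}.
\]
The inverses are bounded uniformly in $\lambda$ and in large $T$, because $\Theta_T+\zeta=e^{i\lambda}-(I-\Theta_T)$ and $\|I-\Theta_T\|\to\|I-\Theta\|<1$. By \eqref{factor} and compactness of the circle, $f\ge c\sigma^2I$. Hence
\begin{equation}\label{sandwich}
(1-\delta_T)f\le f_T\le(1+\delta_T)f,\qquad \delta_T=c\,\theta^\kappa T^{-1/2}.
\end{equation}
Moreover, $f_T(-\lambda)=\overline{f_T(\lambda)}$. So for large $T$ the function $f_T$ is the spectral density of a centred stationary Gaussian process $X^{[T]}$.

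The noise increments of $X^{[T]}$ with the parameter $\Theta_T$ have the spectral density
\[
(\Theta_T+\zeta)f_T(\Theta_T+\bar\zeta)=g_{\Theta_T}-\varphi\,\sigma^2\Omega(x_T).
\]
By \eqref{Omega}, its real part is $\re g_{A_0}=\re g_\Theta$. Therefore the two noises have the same function $v$.

Let $V$ and $V_T$ be the covariance matrices of $\p$ and $\p_T$. We have $V>0$, since $f$ is nonsingular almost everywhere. By \eqref{sandwich}, the $nT$ eigenvalues $\nu_i$ of $V^{-1}V_T$ lie in $[1-\delta_T,1+\delta_T]$. Once $\delta_T\le1/2$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(\p_T\,|\,\p)=\frac12\sum_i(\nu_i-1-\log\nu_i)\le\frac{nT\delta_T^2}{2}\le c\,\theta^{2\kappa}.
\]
Fix $\theta$ so that the right side is at most $1/2$. By Pinsker's inequality, the total variation distance between $\p$ and $\p_T$ is then at most $1/2$.

There is $c_0>0$ such that $\|\Theta_T-\Theta\|\ge2c_0T^{-1/(2\kappa)}$ for large $T$. Hence no value of an estimator is at distance less than $c_0T^{-1/(2\kappa)}$ from both parameters. The sum of the two probabilities in (1) is therefore at least one minus the total variation distance. This is Le Cam's two-point argument \cite[Chapter 2]{Ts}, and it proves (1).

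The densities $f$ and $f_T$ are uniformly bounded. By the Gaussian fourth moment formula and Parseval's identity, the sample autocovariances at fixed lags have mean square error $O(1/T)$ under both laws. By \eqref{sandwich}, the autocovariances of $X^{[T]}$ differ from $\gamma$ by $O(T^{-1/2})$. Thus $M_T=O(T^{-1/2})$ in probability under both laws. The bound \eqref{upper} holds for every value of $\hat\gamma_T$, and $\|\Theta_T-\Theta\|=O(T^{-1/(2\kappa)})$. This proves (2).
\end{proof}

\subsection{Continuous time}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
We replace \eqref{symbols} by
\[
\zeta=i\lambda,\qquad\sigma=\im\zeta=\lambda,\qquad\varphi=(1+\lambda^2)^{-5},
\]
and keep the definitions of $g_A$, $\chi_t$, $\mathcal{V}$ and $\cD_M$. The spectral representation again gives $v_A(t)=\int\chi_tg_A\,d\mu$, and \eqref{second} remains valid. The proof of Lemma \ref{lem:spectral} shows that an element $h$ of the kernel satisfies $\chi_sh=0$ almost everywhere for each $s$. Since $\chi_1$ and $\chi_{\sqrt2}$ have no common zero, that lemma still holds.

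The first paragraph of the proof of Lemma \ref{lem:directions} uses only that $M$ is definite. It shows that if $\cD_M(E)=0$, then $u^\top fu\le c\lambda^2\tr f$ for every $u$ in the range of $E$. Statement (1) now follows as in the proof of Theorem \ref{thm:unique}.

In Lemma \ref{lem:realize}, the matrix $\Gamma$ is now a polynomial in $i\lambda$ of degree at most three with real coefficients. Hence $f$ is rational, $f(-\lambda)=\overline{f(\lambda)}$, and $f=O(\lambda^{-4})$ at infinity. So $f$ is the spectral density of a stationary Gaussian process with $\e\|X_t-X_0\|^2\le ct^2$. This process has a continuous version by Kolmogorov's criterion. The proofs of \eqref{factor} and \eqref{corner} are valid for any complex number $\zeta$ with $\sigma=\im\zeta$. The proof of Theorem \ref{thm:universal} therefore applies without change, which gives (2).

Finally, the proofs of \eqref{upper} and of Lemma \ref{lem:transfer} do not depend on the index set. Together with Lemma \ref{lem:exponents}, they give (3).
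\end{proof}

\end{document}
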